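# The Limit of Double Robustness under Outcome-Dependent Censoring: Minimax Rates for a Right-Censored Covariate in Strata of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When a covariate is right-censored and censoring depends on the outcome, the SPYCE estimator of Han, Ma, Marder and Garcia is root-$n$ consistent if one of two nuisance models is correct or if both can be learned. We study what remains possible when fine stratification removes both options. There are $n$ strata of fixed size $k$. The densities of the covariate and the censoring time share a bounded support and are bounded above and below. They may vary between strata within a fixed, arbitrarily small uniform neighborhood of known working models.

For logistic regression with $k\ge3$, the minimax rate is exactly $n^{-(k-1)/(2k+1)}$ for the slope and $n^{-k/(2k+1)}$ for the intercept. For normal and Poisson regression, no estimator attains the root-$n$ rate uniformly for any fixed $k$. In those two models with $k\ge3$, the slope exponent falls short of $1/2$ by between $3/(8k+12)$ and $3/(4k+2)$. The upper bounds come from an explicit estimator that uses no working model.

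## 1 Introduction

Studies of Huntington disease relate a clinical outcome $Y$ to the time $X$ remaining until a disease milestone. Many participants leave at an earlier time $C$, and their leaving may depend on $Y$. Both disease progression and retention may also differ between families, clinics and matched sets. Adjusting for these differences produces many strata with few participants in each. How accurately can the slope of $Y$ on $X$ then be estimated?

We use the model of Han et al. (2026). One observes $Y$, $W=\min(X,C)$, $\Delta=I(X\le C)$ and a baseline covariate $Z$, and $C$ is independent of $X$ given $(Y,Z)$. For a fixed value of $Z$, the likelihood is

$$
\left\{f_\beta(y,w)\eta_1(w)\int_w^\infty\eta_2(c,y)\,dc\right\}^{\Delta}
\left\{\eta_2(w,y)\int_w^\infty f_\beta(y,x)\eta_1(x)\,dx\right\}^{1-\Delta}. \tag{1}
$$

Here $f_\beta$ is the density of $Y$ given $X$. The nuisance models $\eta_1$ and $\eta_2$ are the densities of $X$ and of $C$ given $Y$.

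If censoring does not depend on the outcome, the complete case estimator needs neither nuisance model. The same is true of the "super doubly robust" estimator of Zhang et al. (2025), which allows $C$ to depend on $X$. Under outcome-dependent censoring, maximum likelihood needs $\eta_1$ and inverse probability weighting needs $\eta_2$ (Atem and Matsouaka, 2017; Matsouaka and Atem, 2020). SPYCE needs only one of the two. It is also efficient when both are estimated nonparametrically under regularity conditions (Han et al., 2026, Theorems 1–3). That last result matches discrete covariates exactly and relies on the matched groups growing.

One might hope that a few matched participants would suffice, since $\beta$ is common to all strata. In conditional logistic regression and the stratified Cox model, two per stratum are enough for root-$n$ estimation. We show that no fixed number is enough in (1) for logistic, normal or Poisson regression, even if both working models are nearly correct. Yet three per stratum already give a polynomial rate. For logistic regression with $k\ge3$ we find the exact rates. They equal the rates for estimating a function with $k$ derivatives, and its first derivative, at a point. Thus each additional participant per stratum is worth one derivative, although the nuisance densities are not assumed smooth.

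We know of no earlier minimax lower bound for (1), but several lines of work are close. The problem is of Neyman and Scott (1948) type. Robins and Ritov (1997) showed that unrestricted nuisance functions can prevent uniformly consistent estimation with missing data. Chamberlain (2010) found zero information in two-period binary panels with nonlogistic errors. Bonhomme (2012) constructed nuisance-free estimating functions when they exist. Higher-order and approximate versions were developed by Robins et al. (2008), Dhaene and Weidner (2023) and Bonhomme et al. (2024).

Our estimator combines higher-order corrections with the use of very short durations, an idea from Weibull mixture models (Honoré, 1990; Ishwaran, 1996). The polynomial rates in those models are governed by moment conditions on the mixing distribution. Our lower bounds use convex separation, following Le Cam (1973), Donoho and Liu (1991) and Polyanskiy and Wu (2019). The new ingredient is Proposition 1, which controls every approximately unbiased statistic of a stratum.

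## 2 Limits of Double Robustness

### 2.1 Model Framework

Let $\mu$ be the Bernoulli$(1/2)$, standard normal or Poisson$(1)$ distribution, and let $\kappa$ be its cumulant generating function. The outcome has $\mu$-density

$$
f_\beta(y,x)=\exp\{(\beta_1+\beta_2x)y-\kappa(\beta_1+\beta_2x)\}.
$$

These choices give logistic, unit-variance normal and Poisson regression. The parameter $\beta$ lies in a compact rectangle $\Omega$ with nonempty interior.

Fix working densities $\eta_1^*(x)$ and $\eta_2^\star(c,y)$ on the time interval $[0,1]$, bounded above and away from zero uniformly in all arguments. Fix any $\epsilon>0$ smaller than both infima. Let $\mathcal N$ be the set of pairs of densities on $[0,1]$ with

$$
\|\eta_1-\eta_1^*\|_\infty\le\epsilon,\qquad \|\eta_2-\eta_2^\star\|_\infty\le\epsilon .
$$

Every such pair satisfies the common support condition of Han et al. (2026, Proposition 1).

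We observe $n$ independent strata. Stratum $z$ consists of $k$ independent observations from (1), with its own unknown pair $(\eta_{1z},\eta_{2z})\in\mathcal N$. The minimax risks for the intercept and slope are

$$
\mathcal R_j=\inf_{\widehat\beta_j}\ \sup_{\beta\in\Omega}\ \sup_{(\eta_{1z},\eta_{2z})\in\mathcal N,\ z\le n}E|\widehat\beta_j-\beta_j|,\qquad j=1,2 .
$$

Constants in $\lesssim$ and $\asymp$ may depend on $k$ and on the fixed model ingredients, including $\epsilon$. Rate statements hold for all sufficiently large $n$.

### 2.2 Minimax Rates

**Theorem 1 (Exact Rates for Logistic Regression).** *In the logistic model, for every fixed $k\ge3$,*

$$
\mathcal R_1\asymp n^{-k/(2k+1)},\qquad \mathcal R_2\asymp n^{-(k-1)/(2k+1)}.
$$

The best slope rate is therefore $n^{-2/7}$ for triples, $n^{-1/3}$ for quadruples and $n^{-2/5}$ for strata of seven. These exponents do not improve as $\epsilon$ decreases.

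**Theorem 2 (Normal and Poisson Regression).** *In the normal and Poisson models, for every fixed $k\ge1$,*

$$
\mathcal R_1\gtrsim n^{-1/2+1/(8k+8)},\qquad \mathcal R_2\gtrsim n^{-1/2+3/(8k+12)}.
$$

*For every fixed $k\ge3$,*

$$
\mathcal R_1\lesssim n^{-1/2+1/(4k+2)}\sqrt{\log n},\qquad \mathcal R_2\lesssim n^{-1/2+3/(4k+2)}\sqrt{\log n}.
$$

*The logarithmic factors are not needed in the Poisson model.*

The lower bounds in both theorems follow from Propositions 1 and 2 below. The upper bounds follow from Theorem 3.

### 2.3 Building Blocks of the Lower Bounds

Let $\omega=\max_\Omega(|\beta_1|+|\beta_2|)$ and $q_0(y,w,\Delta)=(1-w)e^{-\omega|y|}$. Every density $q$ of the form (1) in our model satisfies

$$
q_0\lesssim q\lesssim(1-w)e^{\omega|y|}. \tag{2}
$$

For a symmetric statistic $T(o_1,\dots,o_k)$ of one stratum, put $\|T\|^2=\int T^2\prod_iq_0(o_i)$. Integration is with respect to $\mu$ in $y$, Lebesgue measure in $w$ and counting measure in $\Delta$. By (2), $\|T\|^2\lesssim E(T^2)$ throughout the model.

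Let $\Psi_\beta$ be the mean of $T$ as a function of the nuisance pair, and let

$$
b(\beta)=\sup_{\mathcal N}|\Psi_\beta|
$$

be its worst-case bias as an estimating function. Fix a closed rectangle $\Omega_0\subset\Omega$ with nonempty interior on which $\beta_2\ne0$. Constants may also depend on $\Omega_0$.

**Proposition 1 (Sensitivity Requires Bias or Variance).** *Uniformly over $T$ with $\|T\|<\infty$, $\beta\in\Omega_0$ and $0<h\le1/2$,*

$$
\sup_{\mathcal N}\left|\frac{\partial\Psi_\beta}{\partial\beta_j}\right|\lesssim h^{-m_j}b(\beta)+h^{j-1/2}\|T\|,\qquad j=1,2, \tag{3}
$$

*where one may take*

*(i) $m_1=k$ and $m_2=k-1$ in the logistic model with $k\ge2$;*

*(ii) $m_1=m_2=2k+3/2$ in all three models with $k\ge1$.*

The proof is in Sections A.1–A.3. Its starting point is that $\Psi_\beta$ is a polynomial in the censoring survival function. A bias bound on $\mathcal N$ therefore extends to signed "survival functions" that fall to zero and rise again. Events placed where such a function vanishes are never observed, and the part after the zero can be rescaled separately for each outcome. Together, these two operations imitate a change in $\beta$.

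**Proposition 2 (From Sensitivity to Risk).** *If (3) holds with exponent $m_j>0$, then $\mathcal R_j\gtrsim n^{-m_j/(2m_j+2j-1)}$.*

The proof is in Section A.4. Taking $b(\beta)=0$ and letting $h\to0$ in (3) gives a further consequence.

**Corollary 1 (No Super Doubly Robust Estimating Function).** *In any of the three models, let $k\ge1$ and $\beta_2\ne0$. If a square-integrable symmetric statistic of a stratum has mean zero at $\beta$ for every pair in $\mathcal N$, then it is uncorrelated with the score for $\beta$.*

## 3 An Estimator without Working Models

### 3.1 Construction

Fix $k\ge3$ and one stratum. Write $\eta=\eta_1$, $G(t,y)=\int_t^1\eta_2(c,y)\,dc$ and $F(t,y)=\int_t^1f_\beta(y,x)\eta(x)\,dx$. The following four quantities are linear in the law of one observation:

$$
\begin{aligned}
u(t,y)&=f_\beta(y,t)\eta(t)G(t,y), & R(t,y)&=F(t,y)G(t,y),\\
p(y)&=F(0,y), & \varpi&=P(0\le Y\le1).
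\end{aligned}
$$

The first three are the event density, the at-risk density and the outcome density. In this section and Section A.5, $dy$ denotes $\mu$ restricted to $[0,1]$.

For a trial value $\gamma\in\Omega$, put $a(t,y)=u(t,y)/f_\gamma(y,t)$. At $\gamma=\beta$,

$$
a(t,y)F(t,y)R(t,y')=\eta(t)R(t,y)R(t,y') \tag{4}
$$

is symmetric in $(y,y')$. To use this identity, we approximate $F$ near time zero by polynomials in the four linear quantities. Set

$$
\begin{aligned}
\eta^{(1)}(t)&=\int_{\mathbb R}u(t,y)\,d\mu(y),\\
F^{(j)}(t,y)&=\varpi^{j-1}p(y)-\int_0^tf_\gamma(y,s)\eta^{(j)}(s)\,ds,\\
\eta^{(j+1)}(t)&=\int a(t,y)F^{(j)}(t,y)\,dy+\left\{\varpi-\int R(t,y)\,dy\right\}\eta^{(j)}(t).
\end{aligned}
$$

Then define

$$
\begin{aligned}
H(t,y,y')={}&\varpi^{k-3}p(y)R(t,y')\\
&-\int_0^tf_\gamma(y,s)\Big[a(s,y')F^{(k-2)}(s,y')-\eta^{(k-2)}(s)\{R(s,y')-R(t,y')\}\Big]ds,\\
U(\gamma)={}&\frac1h\int_0^h\iint\binom{1}{t/h}(y-y')\,a(t,y)H(t,y,y')\,dy\,dy'\,dt .
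\end{aligned}
$$

By induction, $U$ is a finite sum of integrals, each containing exactly $k$ factors from $u,R,p,\varpi$, with at most one factor $p$. Each time variable occurs in exactly one factor $u$. Each outcome variable occurs in exactly one factor of type $u$ or $R$.

Assign the $k$ factors to distinct participants $i$ and substitute as follows.

| Factor | Replacement |
|---|---|
| $u(t,y)\,dt\,d\mu(y)$ | mass $\Delta_i$ at $(W_i,Y_i)$ |
| $R(t,y)\,d\mu(y)$ | mass $I(W_i>t)$ at $Y_i$ |
| $\varpi$ | $I(0\le Y_i\le1)$ |
| $p(y)$ | $K(y,Y_i)$ |

For discrete outcomes, take $K(y,y')=I(y=y')/\mu(\{y\})$ and $L_n=1$. For normal outcomes, take

$$
K(y,y')=\frac{\sin\{L_n(y-y')\}}{\pi(y-y')\phi(y)},\qquad L_n=2\sqrt{\log n},
$$

where $\phi$ is the standard normal density. Let $\widehat U(\gamma)$ be the average of the resulting statistics over strata. The estimator $\widehat\beta$ is a measurable minimizer of $|\widehat U(\gamma)|$ over $\Omega$.

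### 3.2 Rate of Convergence

**Theorem 3 (Attainable Rates).** *In all three models, for fixed $k\ge3$ and $h=n^{-1/(2k+1)}$,*

$$
E|\widehat\beta_1-\beta_1|\lesssim L_nh^k,\qquad E|\widehat\beta_2-\beta_2|\lesssim L_nh^{k-1},
$$

*uniformly over $\beta\in\Omega$ and stratum-specific nuisance pairs in $\mathcal N$.*

The proof is in Section A.5.

**Remark 1 (The Role of $H$).** Substituting $F^{(k-2)}$ directly into (4) gives a bias bound of only $O(h^{k-1})$. The function $H$ approximates the product $F(t,y)R(t,y')$ as a whole and gains one order with the same number of participants. Theorem 1 shows that no further gain in rate is possible in the logistic model.

## 4 Discussion

SPYCE achieves root-$n$ accuracy by specifying or learning a nuisance model. Our results show that matching on a fixed number of participants cannot replace this requirement. The lower bounds persist if some strata have fewer than $k$ members, if follow-up ends early, or if the normal variance is unknown. Each of these changes only discards data or enlarges the model.

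Several questions remain open. We have not found the exact exponents for normal and Poisson outcomes, or for $k\le2$. Our constants depend on $k$, so the results do not cover growing strata. We also do not determine how much smoothness of the nuisance densities in time would help. Finally, the estimator was designed to establish rates, and we have not studied its finite-sample performance.

# Supplementary Materials

## A Technical Proofs

In Sections A.1–A.3, fix $T$ and $\beta\in\Omega_0$, and write $f=f_\beta$ and $b=b(\beta)$. We repeatedly use that $\mu$ has all exponential moments.

### A.1 Signed Nuisance Models

Let $\mathcal H$ be the Hilbert space with norm $\|q\|^2=\int q^2/q_0$. The statistic $T$ defines the symmetric multilinear form

$$
T(q_1,\dots,q_k)=\int T\prod_iq_i(o_i),
$$

which is bounded in absolute value by $\|T\|\prod_i\|q_i\|$. Inside this form, $q^m$ means $m$ repeated arguments.

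Define the bilinear map $q[\nu,G]$ by

$$
q[\nu,G](y,w,1)=\nu(y,w)G(w,y),\qquad q[\nu,G](y,w,0)=-\partial_wG(w,y)\int_w^1\nu(y,x)\,dx .
$$

Multiplying either argument by a function of $y$ multiplies $q[\nu,G]$ by that function.

Let $\eta$ range over bounded signed functions on $[0,1]$, with the supremum norm. Let $\mathcal G$ be the space of functions $G(w,y)$ that are uniformly Lipschitz in $w$, with $G(1,y)=0$ and with $G(0,y)$ free of $y$. Its norm is $\|G\|=\|\partial_wG\|_\infty$. The mean of $T$ extends to

$$
\Psi(\eta,G)=T(q[f\eta,G]^k),
$$

a polynomial that is homogeneous of degree $k$ in each argument.

We use the following elementary fact.

**(P)** Suppose a polynomial of degree at most $k$ on a normed space is bounded by $B$ on a ball of radius $\gtrsim1$ whose center has norm $\lesssim1$. Then the symmetric multilinear forms of its homogeneous parts have norms $\lesssim B$.

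Indeed, Lagrange interpolation on lines through the center bounds the polynomial on the unit ball. Interpolation on lines through zero then bounds its homogeneous parts, and polarization bounds their multilinear forms.

**Lemma A.1.** *The coefficient of $\prod_i s_i^{a_i}\prod_jt_j^{c_j}$ in $\Psi(\sum_is_i\xi_i,\sum_jt_jG_j)$ has absolute value $\lesssim b\prod_i\|\xi_i\|^{a_i}\prod_j\|G_j\|^{c_j}$.*

*Proof.* Let $G^\star$ be the survival function of $\eta_2^\star$. If $(\eta,G)$ is close enough to $(\eta_1^*,G^\star)$, then $\eta/\int\eta$ and $G/G(0,\cdot)$ define a pair in $\mathcal N$. By homogeneity, $|\Psi|\lesssim b$ on a product of two fixed balls. Apply (P) in each argument. ∎

**Lemma A.2.** *Let $P$ be a polynomial of degree at most $k$ on $\mathcal G$, and let $I\subset[0,1]$ be an interval. Then $P(G)$ is a sum of $2^{k+1}-1$ terms $\pm P\{G(1-\chi)\}$. Each $\chi=\chi(w)$ takes values in $[0,1]$, has Lipschitz constant $\lesssim1/|I|$, vanishes outside the interior of $I$, and equals one on an interval of length $|I|/(3k+3)$.*

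*Proof.* Divide $I$ into $k+1$ equal parts. Let $\chi_i$ be the trapezoid supported on the $i$th part and equal to one on its middle third. A mixed difference of order $k+1$ annihilates $P$, so

$$
\sum_{S\subset\{1,\dots,k+1\}}(-1)^{|S|}P\Big(G-\sum_{i\in S}G\chi_i\Big)=0 .
$$

Solve for the term $S=\emptyset$. ∎

### A.2 Lemmas for a Change across a Gap

Fix $0\le s<1$, put $d=1-s$, and let $0<r\le d$. Let $\mathcal E$ be the space of bounded $\eta$ that vanish on the gap $I=(s,s+r/2]$. For $\eta\in\mathcal E$, put $\eta^+=\eta1_{(s,1]}$ and

$$
\Lambda(\eta,G)=T\big(q[yf\eta^+,G],\,q[f\eta,G]^{k-1}\big).
$$

This measures the effect of tilting the outcome density only to the right of the gap. It is homogeneous of degree $k$ in each argument. Write $\Lambda(\xi_1,\dots,\xi_k;G)$ for its symmetric multilinear form on $\mathcal E$.

Suppose that $\widetilde G\in\mathcal G$ vanishes on a closed interval $J\subset I$. Write $\widetilde G=G^-+G^+$ for its parts to the left and right of $J$. Both lie in $\mathcal G$. So does $\sigma G^+$ for every bounded $\sigma(y)$, because $G^+(0,y)=0$. Put

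$$
F_\xi(y)=\int f(y,x)\xi(x)\,dx,\qquad q^\pm=q[f\eta,G^\pm],\qquad v^-=-(1-\Delta)\partial_wG^- .
$$

For $\eta\in\mathcal E$ and $\xi$ supported in $J$, the definition of $q[\cdot,\cdot]$ gives

$$
q[f\eta^+,\widetilde G]=F_{\eta^+}v^-+q^+,\qquad q[f\xi,G^-+\sigma G^+]=F_\xi v^-,\qquad q[f\eta,\sigma G^+]=\sigma q^+ . \tag{A.1}
$$

In the logistic model, let $m(x)=P(Y=1\mid X=x)$ and define

$$
A_0(\eta)=\int_s^1\eta,\qquad A_1(\eta)=\int_s^1\{m(x)-m(s)\}\eta(x)\,dx,
$$

$$
\|\eta\|_I=\|\eta\|+\frac{|A_0(\eta)|}{r}+\frac{|A_1(\eta)|}{rd}.
$$

The pair $(A_0,A_1)$ determines $F_{\eta^+}$ linearly.

**Lemma A.3.** *In the logistic model, for $\|G\|\lesssim1$ and $\xi_1,\dots,\xi_k\in\mathcal E$,*

$$
|\Lambda(\xi_1,\dots,\xi_k;G)|\lesssim\frac br\prod_{i=1}^k\|\xi_i\|_I .
$$

*Proof.* **Step 1: reduction to a ball.** On $\Omega_0$, the derivative $m'$ has constant sign and $|m'|\asymp1$. The averages of $m$ over the two halves of $(s+d/2,1]$ therefore differ by $\asymp d$. Combining the indicators of these halves, we can realize any pair $(A_0,A_1)$ by a function in $\mathcal E$ with supremum norm

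$$
\lesssim|A_0|/d+|A_1|/d^2. \tag{A.2}
$$

Let $\eta_*$ realize $(0,rd)$, so that $\|\eta_*\|_I\lesssim1$. By (P), it suffices to prove $|\Lambda(\eta,G)|\lesssim b/r$ whenever $\|\eta-\eta_*\|_I$ is below a small fixed constant.

By Lemma A.2 we may replace $G$ by $\widetilde G=G+g$, where $g=-G\chi$ and $\widetilde G$ vanishes on an interval $J\subset I$ with $|J|\asymp r$. Since $|G|\lesssim d$ on $I$, we have $\|g\|\lesssim d/r$ and $\|G^+\|\lesssim d/r$.

**Step 2: the tilt is a nuisance direction.** Let $\xi=1_J/|J|$, $\bar m=\int m\xi$ and $A=m(s)A_0+A_1$. On $y\in\{0,1\}$, the equation

$$
yF_{\eta^+}=\alpha F_\xi+\lambda F_{\eta^+}
$$

has the solution

$$
\lambda=\frac{A(1-\bar m)}{A_1+\{m(s)-\bar m\}A_0},\qquad\alpha=A-\lambda A_0 .
$$

Since $|m(s)-\bar m|\lesssim r\le d$, the denominator is at least $rd/2$ on a sufficiently small ball. Also $|A|+|A_0|\lesssim r$. Hence $|\lambda|\lesssim1/d$ and $|\alpha|\lesssim r/d$.

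Put $\zeta=\alpha\xi+\lambda\eta^+$ and $G_1=(y-\lambda)G^+$. By (A.1),

$$
q[yf\eta^+,\widetilde G]=q[f\zeta,\widetilde G]+q[f\eta,G_1],\qquad\|\zeta\|\lesssim1/d,\quad\|G_1\|\lesssim1/r .
$$

Thus $k\Lambda(\eta,\widetilde G)$ is the derivative of $\Psi$ at $(\eta,\widetilde G)$ in the direction $(\zeta,G_1)$.

**Step 3: bounding the derivative.** By (A.2), write $\eta=\eta^\circ+\eta^\bullet$ in $\mathcal E$, where $A_0(\eta^\circ)=A_1(\eta^\circ)=0$, $\|\eta^\circ\|\lesssim1$ and $\|\eta^\bullet\|\lesssim r/d$.

We have $q[f\eta^\circ,g]=0$. Indeed, $g$ vanishes outside $I$, while $\eta^\circ(w)$ and $\int_w^1f\eta^\circ$ both vanish for $w\in I$. Consequently,

$$
q[f(\eta^\circ+t_1\eta^\bullet),G+t_2g]=q[f\eta^\circ,G]+t_1q[f\eta^\bullet,G]+t_1t_2q[f\eta^\bullet,g]. \tag{A.3}
$$

Consider derivatives of $\Psi$ at $(\eta^\circ+t_1\eta^\bullet,G+t_2g)$ as polynomials in $(t_1,t_2)$.

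In direction $(\zeta,0)$, (A.3) shows that only monomials $t_1^it_2^j$ with $j\le i+1$ occur. By Lemma A.1, their coefficients are

$$
\lesssim b\,d^{-1}(r/d)^i(d/r)^j\le b/r .
$$

In direction $(0,G_1)$, only monomials with $j\le i$ occur. Their coefficients are $\lesssim b\,r^{-1}(r/d)^i(d/r)^j\le b/r$. Setting $t_1=t_2=1$ completes the proof. ∎

With more than two outcome values, the equation in Step 2 generally has no solution. The next lemma uses a second vanishing interval in its place.

**Lemma A.4.** *In all three models, if $0<h\le\min(r,1/2)$, $\|G\|\lesssim1$ and $\xi_i\in\mathcal E$ have $\|\xi_i\|\lesssim1$, then*

$$
|\Lambda(\xi_1,\dots,\xi_k;G)|\lesssim h^{-2k-5/4}b+h^2\|T\| .
$$

*Proof.* By (P), it suffices to bound $\Lambda(\eta,G)$ for $\|\eta\|\le1$. Apply Lemma A.2 on $I$ and then on $(s+d/2,s+3d/4]$. This replaces $G$ by $\widetilde G$ with $\|\widetilde G\|\lesssim1/h$. The new function vanishes on intervals $J\subset I$ and $J'\subset(s+d/2,s+3d/4]$, with $|J|\asymp r$ and $|J'|\asymp d$.

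Let $v^+=-(1-\Delta)\partial_wG^+\,1_{\{w<\min J'\}}$. For $\xi$ supported in $J'$,

$$
q[f\xi,G^-+\sigma G^+]=F_\xi\,(v^-+\sigma v^+). \tag{A.4}
$$

Put $L=\lceil\theta\log(1/h)\rceil$, where $\theta>0$ is a small constant chosen at the end. The letter $\Gamma$ denotes constants independent of $\theta$ and $h$. Call a quantity *negligible* if it is $O(h^N\|T\|)$ for every fixed $N$.

**Step 1: approximation by unobserved events.** Let $e_x(y)=e^{(\beta_1+\beta_2x)y}$ and $g_x(y)=ye_x(y)$. Suppose either that $J_0=J$ and $x\in J$, or that $J_0=J'$ and $x\in[s,1+r]$. In both cases, $x$ is within $O(|J_0|)$ of $J_0$.

Let $P_i$ be the orthonormal Legendre polynomials on $J_0$, and set $\xi_0(t)=\sum_{i\le L}P_i'(x)P_i(t)$ on $J_0$. Then $\int_{J_0}P\xi_0=P'(x)$ for every polynomial $P$ of degree at most $L$. Legendre polynomials and their derivatives grow at most exponentially in the degree on bounded sets. Rescaling therefore gives $\|\xi_0\|\le\Gamma^L|J_0|^{-2}$.

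Put $\xi(t)=\xi_0(t)e^{\kappa(\beta_1+\beta_2t)}/\beta_2$. Taylor expansion of $t\mapsto e_t(y)$ at $x$ gives, for every $M\ge1$,

$$
\|\xi\|\lesssim\Gamma^Lh^{-2},\qquad|F_\xi-g_x|\lesssim\Gamma^Le^{\Gamma|y|}\frac{|y|^{L+1}}{(L+1)!}\le(\Gamma/M)^Le^{(\Gamma+M)|y|}. \tag{A.5}
$$

The functions $v^\pm$ are $O(1/h)$ and vanish when $1-w<h/4$. Also $|q^\pm|\lesssim h^{-1}(1-w)e^{\omega|y|}$. Since $M$ is arbitrary, replacing $F_\xi$ by $g_x$ in the expressions below causes a negligible error.

**Step 2: two approximate identities.** For $0\le t\le2$, put $\sigma_t(y)=e^{\beta_2ty}1_{\{|y|\le L\}}$, so that $\|\sigma_t\|_\infty\le\Gamma^L$. Fix $0\le l\le k-1$ and define

$$
\Phi(x,t_1,\dots,t_l)=T\big(g_xv^-,\sigma_{t_1}q^+,\dots,\sigma_{t_l}q^+,(q^-)^{k-1-l}\big).
$$

By Lemma A.1, the polynomial

$$
\sigma\mapsto T\big(q[f\xi,G^-+\sigma G^+],(q^-+\sigma q^+)^{k-1}\big)
$$

is $O(b\|\xi\|h^{-k})$ for $\|\sigma\|_\infty\le1$. Apply (P) to its part of degree $l$, evaluated at $\sigma_{t_1},\dots,\sigma_{t_l}$. Using (A.1), (A.4) and (A.5), we obtain

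$$
|\Phi|\le B\quad\text{for }x\in J,\qquad\Big|\Phi+\sum_{i=1}^l\Theta_i\Big|\le B\quad\text{for }x\in[s,1+r]. \tag{A.6}
$$

Here $B$ is $O(\Gamma^Lh^{-k-2}b)$ plus a negligible term, and $\Theta_i$ is a constant multiple of

$$
T\big(g_x\sigma_{t_i}v^+,(\sigma_{t_j}q^+)_{j\ne i},(q^-)^{k-l}\big).
$$

Note that $\Theta_i$ depends on $(x,t_i)$ only through $x+t_i$.

**Step 3: propagation from $J$.** Let $\rho=|J|/k\gtrsim h$, and let $\mathbf e_i$ be the $i$th coordinate vector. Define the commuting operators

$$
D_i\varphi(x,t)=\varphi(x+\rho,t)-\varphi(x,t+\rho\mathbf e_i).
$$

Then $D_i\Theta_i=0$. Put $\Phi_j=D_{j+1}\cdots D_l\Phi$, so that $\Phi_l=\Phi$, and consider the domain

$$
\mathcal D=\Big\{(x,t):x\ge\min J,\ t_i\ge0,\ x+\sum_it_i\le1\Big\}.
$$

The second bound in (A.6) gives $|\Phi_0|\le2^lB$ on $\mathcal D$. The first gives $|\Phi_j|\le2^lB$ at points of $\mathcal D$ with $x<\min J+\rho$. At all other points of $\mathcal D$, for $j\ge1$,

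$$
\Phi_j(x,t)=\Phi_j(x-\rho,t+\rho\mathbf e_j)+\Phi_{j-1}(x-\rho,t),
$$

and both points on the right lie in $\mathcal D$. Iterating gives

$$
\sup_{\mathcal D}|\Phi_j|\le2^lB+\rho^{-1}\sup_{\mathcal D}|\Phi_{j-1}| .
$$

Hence $\sup_{\mathcal D}|\Phi|\lesssim h^{1-k}B$.

**Step 4: conclusion.** Set $t=0$. Removing the cutoff $|y|\le L$ causes a negligible error, by exponential moments. Summing over $l$ with binomial weights gives

$$
|T(g_xv^-,(q^-+q^+)^{k-1})|\lesssim h^{1-k}B+\text{negligible},\qquad s+r/2\le x\le1 .
$$

By (A.1),

$$
\Lambda(\eta,\widetilde G)=T\big(yF_{\eta^+}v^-,(q^-+q^+)^{k-1}\big)+T\big(yq^+,(q^-+q^+)^{k-1}\big).
$$

The preceding bound covers the first term, since $yF_{\eta^+}=\int g_xe^{-\kappa(\beta_1+\beta_2x)}\eta^+(x)\,dx$. For the second term, apply Lemma A.1 in the direction $y1_{\{|y|\le L\}}G^+$. This bounds it by $O(Lh^{-k}b)$ plus a negligible term. Altogether,

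$$
|\Lambda(\eta,\widetilde G)|\lesssim\Gamma^Lh^{-2k-1}b+h^2\|T\| .
$$

Choose $\theta$ small enough that $\Gamma^L\lesssim h^{-1/4}$. ∎

### A.3 Proof of Proposition 1

Fix $(\eta,G)$ corresponding to a pair in $\mathcal N$. We have

$$
\partial f/\partial\beta_j=x^{j-1}\{y-\kappa'(\beta_1+\beta_2x)\}f,
$$

and differentiation is valid in $\mathcal H$. The term containing $\kappa'$ is a bounded perturbation of $\eta$, so it contributes $O(b)$ by Lemma A.1. It remains to bound

$$
S_j=T\big(q[x^{j-1}yf\eta,G],q[f\eta,G]^{k-1}\big).
$$

The maps $\varphi\mapsto q[f\eta\varphi,G]$ and $\varphi\mapsto q[yf\eta\varphi,G]$ are bounded from $L_2[0,1]$ to $\mathcal H$. This follows from $|G|\lesssim1-w$ and $(\int_w^1|\varphi|)^2\le(1-w)\|\varphi\|_2^2$. Their tensor products are then bounded as well. Hence there is $\tau\in L_2([0,1]^k)$ with $\|\tau\|_2\lesssim\|T\|$ and

$$
\int\tau(x)\prod_i\varphi_i(x_i)\,dx=T\big(q[yf\eta\varphi_1,G],q[f\eta\varphi_2,G],\dots,q[f\eta\varphi_k,G]\big).
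$$

In particular, $S_j=\int\tau(x)x_1^{j-1}dx$.

**Step 1: decomposing $x_1^{j-1}$ into gaps.** Add the point $x_0=0$ to $x_1,\dots,x_k$. For $s\ge0$ and $r>0$, let $E_{s,r}(x)$ be the indicator that all of the following hold:

- none of $x_0,\dots,x_k$ lies in $(s,s+r]$;
- at least one lies in $(s-r,s]$, and at least one lies in $(s+r,s+2r]$;
- $x_1>s$.

This indicator vanishes unless $r\le1-s$.

Consider consecutive points $c<c'\le x_1$, with spacing $\ell=c'-c$. They make $E_{s,r}=1$ exactly for

$$
s\in[c,c+r)\cap[c'-2r,c'-r),
$$

a set of length $(r-|\ell-2r|)_+$. This length is positive only for $\ell/3<r<\ell$, and

$$
\int_0^\infty(r-|\ell-2r|)_+\frac{dr}r=\ell\log(4/3).
$$

The spacings to the left of $x_1$ sum to $x_1$. Therefore

$$
x_1=\frac1{\log(4/3)}\int_h^1\int_0^1E_{s,r}(x)\,ds\,\frac{dr}r+\varepsilon_2(x). \tag{A.7}
$$

Here $0\le\varepsilon_2\le3kh$, and $\varepsilon_2$ vanishes unless two of $x_0,\dots,x_k$ are within $3h$ of each other. That set has measure $O(h)$, so $\|\varepsilon_2\|_2\lesssim h^{3/2}$.

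Similarly, for $x\in(0,1]^k$, $E_{0,r}$ is the indicator of $r<\min_{i\ge1}x_i\le2r$. Thus

$$
1=\frac1{\log2}\int_h^1E_{0,r}(x)\frac{dr}r+\varepsilon_1(x),\qquad\|\varepsilon_1\|_2\lesssim h^{1/2}. \tag{A.8}
$$

By Cauchy–Schwarz, the remainder $\varepsilon_j$ contributes $O(h^{j-1/2}\|T\|)$ to $S_j$.

**Step 2: the contribution of one gap.** Partition $[0,1]\setminus(s,s+r]$ into its intersections with $(s-r,s]$, with $(s+r,s+2r]$, and with the rest of the line. Assign each of $x_1,\dots,x_k$ to one of these three sets. The second condition defining $E_{s,r}$ requires at least one coordinate in the second set. If $s\ge r$, it also requires one in the first set.

The collection of admissible assignments $(B_1,\dots,B_k)$ is invariant under permutations. Hence

$$
\int\tau E_{s,r}=\sum_{(B_1,\dots,B_k)}\Lambda(\eta1_{B_1},\dots,\eta1_{B_k};G), \tag{A.9}
$$

a sum of at most $3^k$ terms.

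**Step 3: summing over gaps.** In the logistic model, $\|\eta1_B\|_I\lesssim1$ for the first two sets and $\|\eta1_B\|_I\lesssim1/r$ for the third. Lemma A.3 and (A.9) give

$$
\left|\int\tau E_{s,r}\right|\lesssim\begin{cases}b\,r^{1-k},&s\ge r,\\ b\,r^{-k},&s<r.\end{cases}
$$

The main term of (A.8) therefore contributes $O(bh^{-k})$. In (A.7), integration over $s$ gives $O(br^{1-k})$. For $k\ge2$, integration against $dr/r$ then gives $O(bh^{1-k})$. This proves (i).

For (ii), use Lemma A.4 in (A.9). The integrations in (A.7) and (A.8) cost a factor $\log(1/h)\lesssim h^{-1/4}$. The main terms thus contribute $O(h^{-2k-3/2}b+h^{7/4}\|T\|)$, which proves (3). ∎

### A.4 Proof of Proposition 2

Write $m=m_j$. Put $h=n^{-1/(2m+2j-1)}$ and $\delta=ch^m$, where $c>0$ is a small constant. Choose $\beta^0$ in the interior of $\Omega_0$, and let $\beta^t=\beta^0+t\mathbf e_j$ for $0\le t\le\delta$.

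Let $\mathcal K_t$ be the convex hull of the stratum densities with parameter $\beta^t$ and nuisance pair in $\mathcal N$. By (2), these sets are uniformly bounded in $\mathcal H^{\otimes k}$. Let $D$ be the distance between $\mathcal K_0$ and $\mathcal K_\delta$ in this space. We claim that

$$
D\lesssim\delta h^{j-1/2}. \tag{A.10}
$$

Suppose $D>0$. Separation in Hilbert space gives $T$ with $\|T\|\le1$ whose infimum on $\mathcal K_\delta$ exceeds its supremum on $\mathcal K_0$ by at least $D$. Symmetrize $T$ and subtract that supremum. Now $\|T\|\lesssim1$, and on all of $\mathcal N$,

$$
\Psi_{\beta^0}\le0,\qquad\Psi_{\beta^\delta}\ge D .
$$

Put $V=\sup_{0\le t\le\delta}\sup_{\mathcal N}|\Psi_{\beta^t}-\Psi_{\beta^0}|$, which is finite. The two inequalities imply $D\le V$ and $b(\beta^0)\le V$. Hence $b(\beta^t)\le2V$. Integrating (3) in $t$ gives

$$
V\lesssim\delta h^{-m}V+\delta h^{j-1/2}=cV+\delta h^{j-1/2}.
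$$

For small $c$, the first term can be absorbed on the left. This proves (A.10).

We can therefore choose finite mixtures $p_0\in\mathcal K_0$ and $p_1\in\mathcal K_\delta$ with $\|p_1-p_0\|\lesssim\delta h^{j-1/2}$. By (2),

$$
\chi^2(p_1,p_0)\lesssim\delta^2h^{2j-1}=c^2/n .
$$

Draw the nuisance pairs of the $n$ strata independently from the corresponding mixing distributions. The data then have law $p_0^{\otimes n}$ under $\beta^0$ and $p_1^{\otimes n}$ under $\beta^\delta$. The chi-square divergence between these laws is at most $e^{O(c^2)}-1$, so their total variation distance is at most $1/2$ for small $c$.

Any estimator satisfies $|\widehat\beta_j-\beta_j^0|+|\widehat\beta_j-\beta_j^\delta|\ge\delta$. Integrating against the minimum of the two densities shows that its two average risks sum to at least $\delta/2$. Thus $\mathcal R_j\ge\delta/4$. ∎

### A.5 Proof of Theorem 3

All bounds are uniform over strata and over $y,y'\in[0,1]$ in the support of $\mu$. Let $\bar U$ be the average of $U$ over strata.

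**Step 1: bias.** Take $\gamma=\beta$, so that $a=\eta G$. Since $G=1+O(t)$ uniformly over all outcomes, $\eta^{(1)}=\eta+O(t)$.

Suppose $\eta^{(j)}=\varpi^{j-1}\eta+O(t^j)$. Integration gives $F^{(j)}=\varpi^{j-1}F+O(t^{j+1})$. Using $aF=\eta R$ and $\varpi-\int R\,dy=O(t)$, we obtain $\eta^{(j+1)}=\varpi^j\eta+O(t^{j+1})$. Both expansions therefore hold for every $j$.

For $s\le t$, the bracket in the definition of $H$ now equals $\varpi^{k-3}\eta(s)R(t,y')+O(t^{k-1})$. Hence

$$
H(t,y,y')=\varpi^{k-3}F(t,y)R(t,y')+O(t^k).
$$

By (4), the leading term makes no contribution to $U(\beta)$. Thus $|\bar U(\beta)|\lesssim h^k$.

**Step 2: separation.** For $\gamma\in\Omega$, put

$$
\vartheta=\big(\gamma_1-\beta_1,\ h(\gamma_2-\beta_2)\big)^{\mathrm T},\qquad\lambda(t)=\vartheta_1+\vartheta_2t/h .
$$

For times at most $h$, replacing $\beta$ by $\gamma$ as the trial value changes $f_\gamma$, $a$, $\eta^{(j)}$ and $F^{(j)}$ by $O(|\vartheta|)$. It changes $H$ by $O(h|\vartheta|)$, because only the integral in $H$ depends on $\gamma$. Moreover, $G=1+O(h)$ and $H=\varpi^{k-3}p(y)p(y')+O(h)$. Up to an error $O(h|\vartheta|^2)$, the quantity $\vartheta^{\mathrm T}\{U(\gamma)-U(\beta)\}$ therefore equals

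$$
\frac{\varpi^{k-3}}h\int_0^h\eta(t)\lambda(t)\iint(y-y')\left\{\frac{f_\beta(y,t)}{f_\gamma(y,t)}-1\right\}p(y)p(y')\,dy\,dy'\,dt .
$$

The term $-1$ integrates to zero. The ratio equals $e^{-\lambda(t)y}$ times a factor $\asymp1$ that is free of $y$. For bounded $\lambda$,

$$
-\lambda(y-y')(e^{-\lambda y}-e^{-\lambda y'})\gtrsim\lambda^2(y-y')^2 .
$$

Symmetrizing in $(y,y')$ shows that the negative of the displayed integral is $\gtrsim h^{-1}\int_0^h\lambda^2\gtrsim|\vartheta|^2$. Averaging over strata gives, for small $h$,

$$
|\bar U(\gamma)-\bar U(\beta)|\gtrsim|\vartheta|\qquad\text{for all }\gamma\in\Omega. \tag{A.11}
$$

**Step 3: sampling error.** Distinct factors are assigned to independent participants, so $E\widehat U=\bar U$ for discrete outcomes.

In the normal model, the characteristic function of $Y$ is bounded in modulus by $e^{-t^2/2}$. Fourier inversion gives $|EK(y,Y)-p(y)|\lesssim e^{-L_n^2/2}=n^{-2}$ on $[0,1]$. Thus $\sup_\Omega|E\widehat U-\bar U|\lesssim n^{-2}$ in all three models.

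Each stratum statistic and its first two derivatives in $\gamma$ are bounded by a constant times $L_nh^{-1}I(\min_iW_i\le h)$. Their second moments are therefore $O(L_n^2/h)$. On the two-dimensional rectangle $\Omega$, the Sobolev inequality bounds the supremum of a function by the $L_2$ norms of its derivatives of order at most two. Independence between strata then gives

$$
E\sup_\Omega|\widehat U-\bar U|\lesssim L_n(nh)^{-1/2}+n^{-2}\lesssim L_nh^k .
$$

Finally, $|\widehat U(\widehat\beta)|\le|\widehat U(\beta)|$ implies

$$
|\bar U(\widehat\beta)-\bar U(\beta)|\le2|\bar U(\beta)|+2\sup_\Omega|\widehat U-\bar U| .
$$

Combining this with Step 1 and (A.11) yields

$$
E\big\{|\widehat\beta_1-\beta_1|+h|\widehat\beta_2-\beta_2|\big\}\lesssim L_nh^k,
$$

which proves both bounds. ∎
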